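\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}

\title{Optimal dividend payments under a time of ruin constraint: General claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve de Finetti's dividend problem in the Cram\'er-Lundberg model under a lower bound on the expected discounted lifetime, for every continuous claim size distribution. The value is given by a max-min formula over a turning level and a Lagrange multiplier. There is an optimal strategy under which the surplus changes direction at most once before the first claim and follows a band strategy afterwards. We determine exactly for which initial capitals and bounds the ordinary Lagrangian dual gives the correct value. It does so for all of them if and only if band strategies always suffice, and if and only if the derivative of the scale function is log-convex to the right of its last global minimum.
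\end{abstract}

\section{Introduction}

De Finetti \cite{DF} proposed to measure an insurance portfolio by the expected discounted dividends it can pay before ruin. In the Cram\'er-Lundberg model a \emph{band strategy} is optimal for this criterion, see \cite{Gerber,AM,Schmidli}. It reduces to a \emph{barrier strategy} if the claims have a completely monotone density \cite{L08} or, more generally, a log-convex tail \cite{LR}. For Gamma claims it can happen that no barrier is optimal \cite{AM}.

These strategies end in ruin with probability one, so it is natural to protect the life of the company as well. In \cite{Hipp} the ruin probability is bounded in a discrete model. In \cite{TA} a reward for the discounted lifetime is added to the dividends, and \cite{L09,APP} treat the corresponding problem with a penalty at ruin for L\'evy processes. Hern\'andez and Junca \cite{HJ} turned this reward into a constraint. For exponential claims they proved that there is no duality gap and that a barrier is optimal, and they left general claims as an open problem. With Moreno-Franco \cite{HJM} they extended the result to spectrally negative L\'evy processes with a completely monotone jump density, and asked whether it persists when bands replace barriers. Bounded dividend rates are treated in \cite{JMPY} under the same assumption on the jumps.

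We solve the problem of \cite{HJ} for every continuous claim distribution, without any moment or net profit condition. There are three main results.
\begin{enumerate}[(1)]
\item Theorem \ref{main} gives the value and an optimal strategy, whether or not there is a duality gap. Until the first claim the surplus either goes down and then up, or up and then down. In the second case the company saves and then, if no claim has arrived, pays a lump sum on a date fixed in advance.
\item Theorem \ref{gap} identifies all the data for which there is a duality gap, in terms of the corners of the Lagrangian value functions.
\item Theorem \ref{criterion} gives a necessary and sufficient condition on the scale function for the conclusions of \cite{HJ} to hold. It also answers the question of \cite{HJM} in this model: if barriers do not solve every instance of the constrained problem, then neither do bands.
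\end{enumerate}

The difficulty is a lack of convexity. A constrained Markov control problem is usually solved by mixing two maximizers of the Lagrangian, either at random \cite{BR} or by switching between them in time \cite{Feinberg}. Here nothing random is observed before the first claim, and switching is costly because capital that has been paid out takes time to rebuild. We condition on the first claim, as is customary for piecewise deterministic processes \cite{Davis}; see \cite{Miao} for a recent use in an unconstrained dividend problem. This leaves a non-convex deterministic problem. Our main tool, Proposition \ref{key}, reduces it by a connectedness argument to a one-parameter family of convex problems.

Section \ref{problem} states the problem, and Section \ref{plans} studies the period before the first claim. We solve the Lagrangian problem in Section \ref{P2sec} and the constrained problem in Section \ref{P1sec}. Section \ref{gapsec} characterizes the duality gap. Examples and conclusions follow, and two auxiliary lemmas are proved in the appendix.

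\section{Problem formulation}\label{problem}

The uncontrolled surplus is
\[
X_t=x+ct-\sum_{i=1}^{N_t}Y_i,
\]
where $x\ge0$, $c>0$, and $N$ is a Poisson process with rate $\lambda>0$ and first jump time $T_1$. The claims $Y_i$ are i.i.d., independent of $N$, with a continuous distribution function $G$ such that $G(0)=0$.

A \emph{strategy} is a nondecreasing c\`adl\`ag process $D$ with $D_{0-}=0$, adapted to the filtration generated by $X$. Its time of ruin is $\tau=\inf\{t:X_t-D_t<0\}$. Dividends may not cause ruin and they stop at ruin: on $\{\tau<\infty\}$ we require $X_\tau-D_{\tau-}<0$ and $D_t=D_{\tau-}$ for $t\ge\tau$. For a discount rate $\delta>0$ put
\[
J(D)=\E_x\int_{[0,\tau)}e^{-\delta t}\,dD_t,\qquad L(D)=\E_x\int_0^\tau e^{-\delta t}\,dt .
\]
We call $L(D)$ the \emph{lifetime} of $D$. The problem of \cite{HJ} is
\begin{equation}\label{P1}\tag{P1}
V(x,K)=\sup\{J(D):L(D)\ge K\},
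\end{equation}
where $K=\int_0^Te^{-\delta t}dt$ for a prescribed $T\geq0$. Let $\hat L(x)$ be the lifetime of the \emph{null strategy} $D\equiv0$. The pair $(x,K)$ is \emph{feasible} exactly when $K\le\hat L(x)$. For $\Lambda\ge0$ the Lagrangian problem is
\begin{equation}\label{P2}\tag{P2}
v_\Lambda(x)=\sup_D\,\{J(D)+\Lambda L(D)\},
\end{equation}
and the dual problem is
\begin{equation}\label{D}\tag{D}
\bar V(x,K)=\inf_{\Lambda\ge0}\,\{v_\Lambda(x)-\Lambda K\}.
\end{equation}
Always $V\le\bar V$. There is a \emph{duality gap} at $(x,K)$ if the inequality is strict.

A Borel function $\beta:[0,\infty)\to[0,\infty]$ defines a strategy $S^\beta$ as follows. If the surplus is $r\geq 0$ at time $0$ or just after a claim, it is kept equal to $(r+ct)\wedge\beta(r)$ until the next claim, where $t$ is the elapsed time. We call $S^\beta$ a \emph{band strategy} if $\beta(r')=\beta(r)$ for all $r'$ between $r$ and $\beta(r)$, endpoints included. It is a \emph{barrier strategy} if $\beta$ is constant. The null strategy is the barrier at $\infty$.

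Throughout, $\rho=\lambda+\delta$, $\kappa=\rho/c$, and $\xi$ is an exponential random variable with rate $\kappa$. We write $\mu(f)=\int f\,d\mu$, $\id(z)=z$, and
\[
\cG f(y)=\frac\lambda\rho\int_{[0,y]}f(y-z)\,G(dz),\qquad
k(y)=y-\cG\id(y)=\int_0^y\Big(1-\frac\lambda\rho G(z)\Big)dz .
\]
The operator $\cG$ has norm at most $\lambda/\rho<1$ on bounded functions. It preserves continuity, and it preserves the class of nonnegative nondecreasing functions. The function $k$ increases strictly to $\infty$. Every strategy satisfies $0\le J\le x+c/\delta$ and $1/\rho\le L\le1/\delta$.

\section{Dividends before the first claim}\label{plans}

A \emph{plan from $x$} is a c\`adl\`ag function $y:[0,\infty)\to[0,\infty)$ such that $y(0)\le x$ and $y(t)-ct$ is nonincreasing. Its \emph{law} is the probability measure $m_y$ given by
\[
m_y(f)=\int_0^\infty\rho e^{-\rho t}f(y(t))\,dt .
\]
By the structure of processes adapted to a marked point process \cite[Section 4.2]{Jacobsen}, a strategy consists of a plan $y$, which the surplus follows on $[0,T_1)$, and a measurable family of strategies $D^{t,z}$, used when the first claim arrives at time $t$, has size $z$ and is survived. Conditioning on the first claim and integrating by parts gives
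\begin{equation}\label{first}
\begin{aligned}
J(D)&=x+\frac c\rho-m_y(\id)+\lambda\int_0^\infty e^{-\rho t}\int_{[0,y(t)]}J(D^{t,z})\,G(dz)\,dt,\\
L(D)&=\frac1\rho+\lambda\int_0^\infty e^{-\rho t}\int_{[0,y(t)]}L(D^{t,z})\,G(dz)\,dt .
\end{aligned}
\end{equation}

Let $\varepsilon_b$ be the unit mass at $b$. The plan that starts at $a$, climbs at speed $c$ to $M\geq a$, drops to $b\le M$ and stays there has law
\[
\mu_{a,M,b}(dz)=\kappa e^{-\kappa(z-a)}\mathbf 1_{(a,M)}(z)\,dz+e^{-\kappa(M-a)}\varepsilon_b(dz).
\]
We allow $M=\infty$, in which case there is no atom. If $f$ is continuous with at most linear growth, then $\mu_{a,M,b}(f)$ is continuous in $(a,M,b)$, including at $M=\infty$.

Fix $x$. The \emph{valley route} with turning level $a\in[0,x]$ descends from $x$ to $a$ in zero time and then climbs forever at speed $c$. The \emph{peak route} with turning level $M\in[x,\infty]$ climbs from $x$ to $M$ at speed $c$ and then descends to $0$ in zero time. Stopping forever at a point of a route gives a plan. We collect the laws of these plans, for levels reached for the first time, in the \emph{classes}
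\begin{align*}
\cE^\vee_a&=\{\varepsilon_b:a\le b\le x\}\cup\{\mu_{a,b,b}:x\le b\le\infty\},\\
\cE^\wedge_M&=\{\mu_{x,b,b}:x\le b\le M\}\cup\{\mu_{x,M,b}:0\le b\le x\}.
\end{align*}
Each class is parametrized by a compact set that depends continuously on the turning level. Note that
\begin{equation}\label{loop}
\cE^\vee_x=\cE^\wedge_\infty,\qquad \cE^\wedge_x=\{\varepsilon_b:0\le b\le x\}\subset\cE^\vee_0,
\end{equation}
and that $\cE^\vee_x\cup\cE^\wedge_x$ consists of the laws of $(x+\xi)\wedge b$ for $b\in[0,\infty]$.

A plan is \emph{simple} if it follows a valley or peak route, with at most one finite pause and at most one permanent stop. During a pause or a stop all premiums are paid out.

\begin{lemma}\label{mix}
Every convex combination of two members of one class is the law of a simple plan.
\end{lemma}
\begin{proof}
Let $\mu$ stop earlier on the route than $\mu'$. In the plan for $\mu'$, insert a pause of length $r\in[0,\infty]$ at the point where $\mu$ stops. The new plan has law $(1-e^{-\rho r})\mu+e^{-\rho r}\mu'$.
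\end{proof}

A general plan may change direction infinitely often. The next proposition is the reason why one change is enough. We say that $\varphi$ is \emph{negative on a class} if $\mu(\varphi)<0$ for every $\mu$ in that class.

\begin{prop}\label{key}
Let $\mathcal I$ be a compact interval, possibly a point. Let $\varphi_\Lambda(z)$ be continuous on $\mathcal I\times[0,\infty)$, with $|\varphi_\Lambda(z)|\le C(1+z)$. Suppose that
\begin{enumerate}[(i)]
\item for every $\Lambda\in\mathcal I$, $\varphi_\Lambda$ is negative on some $\cE^\vee_a$ and on some $\cE^\wedge_M$;
\item there are $\Lambda',\Lambda''\in\mathcal I$ such that $\varphi_{\Lambda'}$ is negative on $\cE^\vee_x$ and $\varphi_{\Lambda''}$ is negative on $\cE^\wedge_x$.
\end{enumerate}
Then for every plan $y$ from $x$ there is $\Lambda\in\mathcal I$ with $m_y(\varphi_\Lambda)\le0$.
\end{prop}

\begin{proof}
Suppose that $m_y(\varphi_\Lambda)>0$ for all $\Lambda\in\mathcal I$. By continuity these numbers are bounded away from $0$. The plans
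\[
y_n(t)=\max\Big\{x-nt,\ \sup_{s\le t}\big(y(s)-n(t-s)\big)\Big\}
\]
start at $x$, are Lipschitz with slopes in $[-n,c]$, and converge to $y$ almost everywhere. By dominated convergence we may therefore assume that $y$ is Lipschitz, that $y(0)=x$, and that there is $t_*<\infty$ such that
\[
w_\Lambda(t):=-\int_0^t\rho e^{\rho(t-s)}\varphi_\Lambda(y(s))\,ds
\]
satisfies $w_\Lambda(t_*)<0$ for all $\Lambda\in\mathcal I$. We omit $\Lambda$ when it is fixed. We have $w(0)=0$ and $w'=\rho(w-\varphi(y))$.

\emph{Step 1: a comparison.} Put $d_a(z)=-\int_a^z\kappa e^{\kappa(z-r)}\varphi(r)\,dr$. Then $d_a'=\kappa(d_a-\varphi)$ and, for finite $M$,
\begin{equation}\label{debt}
\mu_{a,M,b}(\varphi)=e^{-\kappa(M-a)}\big(\varphi(b)-d_a(M)\big).
\end{equation}
Suppose that $w\ge\varphi(y)$ on $[0,t]$. On this interval $w$ is nondecreasing and nonnegative. Also, almost everywhere on it,
\[
\Big(e^{-\kappa y}\big(w-d_a(y)\big)\Big)'=e^{-\kappa y}(\rho-\kappa y')\big(w-\varphi(y)\big)\ge0,
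\]
because $y'\le c$. Since $d_a(a)=0$, it follows that
\begin{equation}\label{compare}
w(t)\ge d_a(y(t))\quad\text{whenever } y(s)=a\text{ for some }s\le t .
\end{equation}

\emph{Step 2: a multiplier with two contacts.} Call $t\le t_*$ a \emph{contact time} for $\Lambda$ if $w\ge\varphi(y)$ on $[0,t]$, with equality at $t$. Call it \emph{upper} if $y(t)\ge x$ and \emph{lower} if $y(t)\le x$. Every class contains $\varepsilon_x$, so $\varphi(x)<0=w(0)$. Since $w(t_*)<0$, every $\Lambda\in\mathcal I$ has a contact time.

The set of $\Lambda$ with an upper contact time is closed, by continuity and compactness of $[0,t_*]$. So is the set with a lower contact time. For $\Lambda'$ we have $\varphi<d_x$ on $[x,\infty)$ by \eqref{debt}, so \eqref{compare} excludes upper contacts. For $\Lambda''$ we have $\varphi<0$ on $[0,x]$, which excludes lower contacts. Thus the two closed sets are nonempty and cover $\mathcal I$. Some $\Lambda$ therefore has both an upper contact time $t_1$ and a lower contact time $t_2$.

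\emph{Step 3: two contacts are impossible.} Take $a$ and $M$ as in (i) for this $\Lambda$.

Suppose that $t_2\le t_1$. We have $\varphi(y(t_2))=w(t_2)\ge0$, while $\varphi<0$ on $[a,x]$. Hence $y(t_2)<a$, and $y$ visits $a$ by time $t_1$. Then \eqref{compare} and \eqref{debt} give
\[
w(t_1)\ge d_a(y(t_1))>\varphi(y(t_1)),
\]
a contradiction.

Suppose that $t_1<t_2$. We have $\varphi(y(t_1))=w(t_1)\ge d_x(y(t_1))$, while $\varphi<d_x$ at every finite point of $[x,M]$. Hence $M<y(t_1)$, and $y(s)=M$ for some $s<t_1$. Then \eqref{compare} and \eqref{debt} give
\[
w(t_2)\ge w(s)\ge d_x(M)>\varphi(y(t_2)),
\]
again a contradiction.
\end{proof}

\section{Solution of \eqref{P2}}\label{P2sec}

That band strategies solve \eqref{P2} is known, see \cite{Gerber,Schmidli} for $\Lambda=0$ and \cite{APP} for problems with a penalty. We give a direct proof because we need the optimal strategies with the shortest and the longest lifetime. Put
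\[
u_\Lambda=v_\Lambda-\id,\qquad h_\Lambda=\frac{c+\Lambda}\rho-k+\cG u_\Lambda,\qquad I_\Lambda(x,b)=\E\,h_\Lambda\big((x+\xi)\wedge b\big).
\]
Let $B_\Lambda(x)$ be the set of maximizers of $I_\Lambda(x,\cdot)$ on $[0,\infty]$, and let $\beta^-_\Lambda(x)$ and $\beta^+_\Lambda(x)$ be its least and greatest elements. We also write $P_\beta f(x)=\E f((x+\xi)\wedge\beta(x))$.

\begin{prop}\label{lagr}
Let $\Lambda\ge0$.
\begin{enumerate}[(i)]
\item $u_\Lambda$ is the unique bounded continuous fixed point of the contraction
\[
\cT f(x)=\max_{b\in[0,\infty]}\E\Big[\Big(\frac{c+\Lambda}\rho-k+\cG f\Big)\big((x+\xi)\wedge b\big)\Big].
\]
Every strategy $D$ from $x$, with plan $y$, satisfies
\begin{equation}\label{upper}
J(D)+\Lambda L(D)\le x+m_y(h_\Lambda)\le x+u_\Lambda(x).
\end{equation}
\item If $b\in B_\Lambda(x)$, then $b\in B_\Lambda(r)$ for every $r$ between $x$ and $b$.
\item $S^\beta$ solves \eqref{P2} from every $x$ whenever $\beta$ is a Borel selection of $B_\Lambda$. The functions $\beta^\pm_\Lambda$ are bounded and nondecreasing, and they define band strategies $S^\pm_\Lambda$.
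\end{enumerate}
\end{prop}

\begin{proof}
The operator $\cT$ preserves bounded continuous functions and contracts by the factor $\lambda/\rho$. For the moment let $u$ be its fixed point, and define $h,I,B,\beta^\pm$ from $u$. Apply Proposition \ref{key} to the single function $h-u(x)-\eta$, with $a=M=x$, and let $\eta\downarrow0$. This shows that $u(x)$ is the maximum of $m_y(h)$ over all plans from $x$. Consequently $u$ is nondecreasing, $u\ge h$, and
\begin{equation}\label{dpp}
u(x)\ge\int_x^r\kappa e^{-\kappa(z-x)}h(z)\,dz+e^{-\kappa(r-x)}u(r),\qquad x\le r .
\end{equation}
Moreover $I(x,b)=h(b)$ for $b\le x$, and
\begin{equation}\label{flow}
I(x,b)=\int_x^r\kappa e^{-\kappa(z-x)}h(z)\,dz+e^{-\kappa(r-x)}I(r,b),\qquad x\le r\le b .
\end{equation}
Statement (ii) follows from these two displays if $b\ge x$, and from the monotonicity of $u$ if $b<x$.

Since $h\to-\infty$, it has a largest global maximizer $\bar b$. We have $I(x,b)<I(x,\bar b)$ for $b>\bar b$, so $B(x)\subset[0,\bar b]$. Next let $b<b'$ with $b'\in B(x)$, and put $\Delta(r)=I(r,b')-I(r,b)$, so that $\Delta(x)\geq0$. Then $\Delta(r)=e^{\kappa(r-x)}\Delta(x)$ for $x\le r\le b$, and $\Delta(r)=u(r\wedge b')-h(b)$ for $r\ge x\vee b$. Hence $\Delta$ is nondecreasing on $[x,\infty)$. Taking $b'=\beta^\pm(x)$ shows that $\beta^\pm$ are nondecreasing.

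Let $r$ lie between $x$ and $\beta^+(x)$. By (ii), $\beta^+(r)\ge\beta^+(x)$. Equality follows from monotonicity if $r\le x$, and from \eqref{flow} if $r>x$. Similarly, if $r$ lies between $x$ and $\beta^-(x)$, then $\beta^-(r)\le\beta^-(x)$. Equality follows from monotonicity if $r\ge x$, and from $h(\beta^-(r))=u(r)=u(x)$ if $r<x$. So $S^\pm$ are band strategies.

It remains to identify $u$ with $u_\Lambda$. Let $\gamma<\infty$ be the supremum of $(J(D)+\Lambda L(D)-x-u(x))^+$ over $x$ and $D$. By \eqref{first},
\[
J(D)+\Lambda L(D)\le x+m_y(h)+\frac\lambda\rho\gamma\le x+u(x)+\frac\lambda\rho\gamma ,
\]
so $\gamma=0$. Conversely, let $\beta$ be a Borel selection of $B$. By \eqref{first}, the function $J(S^\beta)+\Lambda L(S^\beta)-\id$ of the initial capital is a bounded solution of $f=P_\beta((c+\Lambda)/\rho-k+\cG f)$. So is $u$, and the two coincide by contraction.
\end{proof}

The function $u_\Lambda(x)$ is convex and $1/\delta$-Lipschitz in $\Lambda$. Hence $h_\Lambda$ and $I_\Lambda$ are convex in $\Lambda$ and jointly continuous, and $(\Lambda,x)\mapsto B_\Lambda(x)$ has a closed graph.

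Let $\ell^\pm_\Lambda(x)$ be the lifetime of $S^\pm_\Lambda$ from $x$, and put $g^\pm_\Lambda=1/\rho+\cG\ell^\pm_\Lambda$. By \eqref{first}, a plan with law $m$ followed by $S^\pm_\Lambda$ has
\begin{equation}\label{follow}
L=m(g^\pm_\Lambda),\qquad J+\Lambda L=x+m(h_\Lambda).
\end{equation}
We call $\Lambda>0$ \emph{regular} if $g^+_\Lambda=g^-_\Lambda$. The symbols $\partial^\pm$ denote one-sided derivatives in $\Lambda$, with $\partial^-$ used only for $\Lambda>0$.

\begin{prop}\label{life}
\begin{enumerate}[(i)]
\item The functions $\ell^\pm_\Lambda$ and $g^\pm_\Lambda$ are nondecreasing, $\partial^\pm v_\Lambda=\ell^\pm_\Lambda$, and $\partial^\pm h_\Lambda=g^\pm_\Lambda$.
\item The functions $(c+\Lambda)g^\pm_\Lambda-h_\Lambda$ are strictly increasing.
\item All but countably many $\Lambda>0$ are regular.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We have $\ell^\pm=P_{\beta^\pm}(1/\rho+\cG\ell^\pm)$. Since $\beta^\pm$ is nondecreasing, iteration from $0$ shows that $\ell^\pm$, and then $g^\pm$, is nondecreasing. By Lemma \ref{danskin}, $\partial^+u_\Lambda$ is a bounded solution of
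\[
f(x)=\max_{b\in B_\Lambda(x)}\E\big[(1/\rho+\cG f)((x+\xi)\wedge b)\big].
\]
Since $g^+$ is nondecreasing, $\ell^+$ is also a solution, and the two coincide by contraction. The same argument with a minimum applies to $\ell^-$. Dominated convergence gives $\partial^\pm h_\Lambda=g^\pm_\Lambda$.

(ii) The bounded function $f=(c+\Lambda)\ell^\pm-u$ solves $f=P_{\beta^\pm}(k+\cG f)$. By iteration it is nonnegative and nondecreasing. Hence $(c+\Lambda)g^\pm-h=k+\cG f$ is strictly increasing.

(iii) By convexity, outside a countable set of $\Lambda$ we have $\ell^+_\Lambda=\ell^-_\Lambda$ at every rational point. These monotone functions then differ on at most a countable set, and $G$ has no atoms.
\end{proof}

A \emph{corner} of $v_\Lambda$ is a point $x>0$ at which it is not differentiable. At a corner, paying a lump sum and saving are both optimal, but no compromise between them is.

\begin{lemma}\label{corner}
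A point $x$ is a corner of $v_\Lambda$ if and only if $B_\Lambda(x)$ meets both $[0,x)$ and $(x,\infty)$ but does not contain $x$. Each $v_\Lambda$ has at most countably many corners. At a corner put
\[
b_1=\max\big(B_\Lambda(x)\cap[0,x)\big),\qquad b_2=\min\big(B_\Lambda(x)\cap(x,\infty)\big).
\]
Then every plan from $x$ with $m_y(h_\Lambda)=u_\Lambda(x)$ satisfies either $y(t)\le b_1$ for all $t$, or $y(t)\ge(x+ct)\wedge b_2$ for all $t$.
\end{lemma}

\begin{proof}
By \eqref{dpp}, for $r<r'$,
\begin{equation}\label{slope}
0\le u(r')-u(r)\le\int_r^{r'}\kappa e^{\kappa(r'-z)}\big(u(r)-h(z)\big)\,dz .
\end{equation}
If $x\in B(x)$, then $u(x)=h(x)$, and \eqref{slope} gives $u'(x)=0$. If $B(x)\subset[0,x)$, the closed graph property shows that $u$ is constant near $x$. If $B(x)\subset(x,\infty)$, the closed graph property and \eqref{flow} show that $u=I(\cdot,\beta^+(x))$ near $x$. In none of these cases is $x$ a corner.

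In the remaining case, $u$ is constant on $[b_1,x]$ and equals $I(\cdot,b_2)$ on $[x,b_2]$, where $u'=\kappa(u-h)$. Also $u>h$ on $(b_1,b_2)$, since a point of equality would belong to $B(x)$. Thus $x$ is a corner, and it is the only one in $(b_1,b_2)$. The corners are therefore isolated, hence countable.

Let $m_y(h)=u(x)$. Each tail $y(t+\cdot)$ is an optimal plan from $y(t)$, since otherwise $y$ could be improved. Hence
\[
U(t):=u(y(t))=\int_t^\infty\rho e^{-\rho(s-t)}h(y(s))\,ds
\]
is continuous, starts at $u(x)$, and has right derivative $\rho(u-h)(y(t))\ge0$.

Suppose that $y(0)<x$. As long as $y<x$ we have $U=u(x)$, hence $h(y)=u(x)$, hence $y\le b_1$. A plan has no upward jumps, so $y\le b_1$ forever.

Suppose that $y(0)=x$. Then $U>u(x)$, and so $y>x$, at all positive times. While $U<u(b_2)$ we can invert $u$ on $[x,b_2)$ and obtain $y'=U'/u'(y)=c$. Afterwards $U\ge u(b_2)$, which forces $y\ge b_2$.
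\end{proof}

\section{Solution of \eqref{P1}}\label{P1sec}

Let $S^\pm_\infty$ denote the null strategy. We call a strategy \emph{simple} if its plan is simple and if, for some $\Lambda,\theta\in[0,\infty]$, it continues after the first claim with $S^-_\Lambda$ when $T_1<\theta$ and with $S^+_\Lambda$ otherwise.

\begin{lemma}\label{interp}
Let $\mu^-$ and $\mu^+$ belong to one class. Suppose that $\mu^-(h_\Lambda)=\mu^+(h_\Lambda)$ and $\mu^-(g^-_\Lambda)\le K\le\mu^+(g^+_\Lambda)$. Then some simple strategy has $L=K$ and $J=x+\mu^+(h_\Lambda)-\Lambda K$.
\end{lemma}
\begin{proof}
If $\mu^+(g^-)\ge K$, some convex combination $m$ of $\mu^-$ and $\mu^+$ has $m(g^-)=K$. Use the plan given by Lemma \ref{mix}, followed by $S^-$. Otherwise use the plan for $\mu^+$. As $\theta$ runs from $0$ to $\infty$, the lifetime moves continuously from $\mu^+(g^+)$ to $\mu^+(g^-)$, so it takes the value $K$. In both cases \eqref{first} gives $J+\Lambda L=x+\mu^+(h)$.
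\end{proof}

For a class $\cE$, consider the convex function
\[
F_\cE(\Lambda)=x+\max_{\mu\in\cE}\mu(h_\Lambda)-\Lambda K .
\]

\begin{prop}\label{inclass}
If $\inf F_\cE>-\infty$, then some simple strategy has $L\ge K$ and $J\ge\inf F_\cE$.
\end{prop}
\begin{proof}
Suppose first that the infimum is attained at $\Lambda$. By Lemma \ref{danskin} and Proposition \ref{life}, some maximizer $\mu^+\in\cE$ of $\mu(h_\Lambda)$ has $\mu^+(g^+_\Lambda)\ge K$. If $\Lambda=0$, its plan followed by $S^+_0$ has the required properties, by \eqref{follow}. If $\Lambda>0$, there is also a maximizer $\mu^-$ with $\mu^-(g^-_\Lambda)\le K$, and Lemma \ref{interp} applies.

Otherwise $F_\cE$ decreases to a finite limit. Let $J_\mu$ and $L_\mu$ be the dividends and the lifetime of the plan for $\mu$ followed by the null strategy. They are continuous in the parameters of $\mu$, and \eqref{first} gives
\[
x+\mu(h_\Lambda)-\Lambda K=J_\mu+\Lambda(L_\mu-K)+\mu\big(\cG(v_\Lambda-\Lambda\hat L)\big).
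\]
The last term is nonnegative. It tends to $0$ as $\Lambda\to\infty$, uniformly in $\mu$, by Lemma \ref{large} and because every $\mu$ is stochastically dominated by $x+\xi$. Since $F_\cE$ is bounded above, $L_\mu\le K$ for all $\mu\in\cE$. Take $\Lambda_n\to\infty$ and maximizers $\mu_n$ whose parameters converge to those of some $\mu\in\cE$. Since $F_\cE$ is bounded below, $L_{\mu_n}\to K$. Hence $L_\mu=K$ and $J_\mu\ge\lim F_\cE(\Lambda_n)$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
For every continuous claim distribution and every feasible pair $(x,K)$,
\begin{equation}\label{formula}
V(x,K)=x+\max_{\cE}\ \inf_{\Lambda\ge0}\ \Big\{\max_{\mu\in\cE}\mu(h_\Lambda)-\Lambda K\Big\},
\end{equation}
where $\cE$ runs over the classes $\cE^\vee_a$, $0\le a\le x$, and $\cE^\wedge_M$, $x\le M\le\infty$. The supremum in \eqref{P1} is attained by a simple strategy.
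\end{thm}

\begin{proof}
For fixed $\Lambda$, $F_\cE(\Lambda)$ is continuous in the turning level. Hence $\inf F_\cE$ is upper semicontinuous in $a\in[0,x]$ and in $M\in[x,\infty]$, and it attains its maximum $R$ over all classes. The class $\cE^\vee_x$ contains the law of the plan of the null strategy. By \eqref{upper}, $F_{\cE^\vee_x}(\Lambda)\ge\Lambda(\hat L(x)-K)\ge0$, so $R\geq0$. Proposition \ref{inclass} gives a simple strategy with $L\ge K$ and $J\ge R$.

Suppose now that a strategy $D$, with plan $y$, has $L(D)\ge K$ and $J(D)>R$. Choose $R'$ with $R<R'<J(D)$, and put $\varphi_\Lambda=x+h_\Lambda-\Lambda K-R'$. By \eqref{upper},
\begin{equation}\label{positive}
m_y(\varphi_\Lambda)>0\quad\text{for all }\Lambda\ge0 .
\end{equation}
The function $\varphi_\Lambda$ is negative on $\cE$ exactly when $\Lambda$ belongs to $N(\cE)=\{F_\cE<R'\}$. Each $N(\cE)$ is a nonempty interval.

The union $N^\vee=\bigcup_aN(\cE^\vee_a)$ is also an interval. Indeed, let $\Lambda_0\notin N^\vee$. The set of $a$ for which $N(\cE^\vee_a)$ lies to the left of $\Lambda_0$, and the set for which it lies to the right, are disjoint and cover $[0,x]$. Both are open by continuity in $a$, so one is empty. In the same way $N^\wedge=\bigcup_MN(\cE^\wedge_M)$ is an interval.

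Pick $\Lambda'\in N(\cE^\vee_x)$ and $\Lambda''\in N(\cE^\vee_0)$. By \eqref{loop}, both belong to $N^\vee\cap N^\wedge$, and $\Lambda''\in N(\cE^\wedge_x)$. So Proposition \ref{key} applies on the closed interval with endpoints $\Lambda'$ and $\Lambda''$. Its conclusion contradicts \eqref{positive}.
\end{proof}

\begin{remark}
Interchanging $\max_\cE$ and $\inf_\Lambda$ in \eqref{formula} gives the dual value $\bar V$. The correct formula uses the same functions $h_\Lambda$ as the dual, but the turning level is chosen before the multiplier. In particular, the multiplier used after the first claim need not solve \eqref{D}.
\end{remark}

\section{The duality gap}\label{gapsec}

At a corner $x$ of $v_\Lambda$, with $b_1$ and $b_2$ as in Lemma \ref{corner}, put
\[
K_1(\Lambda,x)=g^+_\Lambda(b_1),\qquad K_2(\Lambda,x)=\E\,g^-_\Lambda\big((x+\xi)\wedge b_2\big).
\]

\begin{thm}\label{gap}
There is a duality gap at a feasible pair $(x,K)$ if and only if, for some $\Lambda>0$, the point $x$ is a corner of $v_\Lambda$ and
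\[
K_1(\Lambda,x)<K<K_2(\Lambda,x).
\]
If $\Lambda$ is regular, then $K_1<K_2\le\hat L(x)$ at every corner $x$ of $v_\Lambda$.
\end{thm}

\begin{proof}
Fix $\Lambda>0$, and let $\mathcal L$ be the set of lifetimes of the strategies that solve \eqref{P2} from $x$. Each such lifetime is a subgradient of $\Lambda\mapsto v_\Lambda(x)$, so $\mathcal L\subset[\ell^-(x),\ell^+(x)]$. If $b\le b'$ belong to $B(x)$, and both are $\le x$ or both are $\ge x$, then Lemma \ref{interp} gives
\[
\big[\E g^-((x+\xi)\wedge b),\ \E g^+((x+\xi)\wedge b')\big]\subset\mathcal L .
\]
If $x$ is not a corner, apply this to the pair $(\beta^-(x),\beta^+(x))$ or, when $x\in B(x)$, to the pairs $(\beta^-(x),x)$ and $(x,\beta^+(x))$. This gives $\mathcal L=[\ell^-(x),\ell^+(x)]$.

If $x$ is a corner, the same inclusion shows that $\mathcal L$ contains $[\ell^-(x),K_1]$ and $[K_2,\ell^+(x)]$. Conversely, an optimal strategy gives equality throughout \eqref{upper}. Its continuations are therefore optimal almost everywhere, so $m_y(g^-)\le L\le m_y(g^+)$. Lemma \ref{corner} and the monotonicity of $g^\pm$ give $L\le K_1$ or $L\ge K_2$. Hence, at a corner,
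\[
\mathcal L=[\ell^-(x),K_1]\cup[K_2,\ell^+(x)] .
\]

If $K=\hat L(x)$, then $\bar V=0=V$ by Lemma \ref{large}. If $K<\hat L(x)$, then $v_\Lambda(x)-\Lambda K\to\infty$, so \eqref{D} has a minimizer. If $0$ is a minimizer, then $\ell_0^+(x)\ge K$, and $S^+_0$ shows that there is no gap. A number $\Lambda>0$ is a minimizer exactly when $\ell^-_\Lambda(x)\le K\le\ell^+_\Lambda(x)$, and in particular whenever $K_1<K<K_2$. For such a $\Lambda$ there is no gap if and only if $K\in\mathcal L$, because the supremum in \eqref{P1} is attained. This proves the equivalence.

Finally, let $x$ be a corner and $g^+=g^-$. We have $h(b_1)=\E h((x+\xi)\wedge b_2)$ and $b_1<(x+\xi)\wedge b_2$. Proposition \ref{life}(ii) then gives $K_1<K_2$. Also $K_2\le\ell^+(x)\le\hat L(x)$.
\end{proof}

We now determine the models in which there is never a gap. Let $W$ be the $\delta$-scale function of $X$, that is, the $C^1$ solution on $[0,\infty)$ of
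\begin{equation}\label{W}
W'=\kappa(W-\cG W),\qquad W(0)=1/c .
\end{equation}
It satisfies $W'\ge\delta W/c>0$, so $W'\to\infty$. Let $b_0$ be the largest global minimizer of $W'$. For the barrier at $b<\infty$ and $x\le b$, the dividends and the lifetime are
\[
J^b(x)=\frac{W(x)}{W'(b)},\qquad L^b(x)=\frac{W(x)W(b)}{W'(b)}-\int_0^xW(z)\,dz,
\]
see \cite[Section 4.1]{HJM}. For $x>b$ the excess is paid at once. The lifetime $L^b(x)$ is continuous in $b$ and tends to $\hat L(x)$ as $b\to\infty$. As in \cite{L09,HJM}, put $\zeta_\Lambda=(1+\Lambda W)/W'$. The function $u^b=J^b+\Lambda L^b-\id$ is constant on $[b,\infty)$, and
\begin{equation}\label{ub}
u^b(0)=\frac{\zeta_\Lambda(b)}c,\qquad (u^b)'=W'\cdot\big(\zeta_\Lambda(b)-\zeta_\Lambda\big)\quad\text{on }[0,b].
\end{equation}

\begin{thm}\label{criterion}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item There is no duality gap at any feasible pair $(x,K)$.
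\item For every feasible $(x,K)$, some barrier strategy solves \eqref{P1}.
\item For every feasible $(x,K)$, some band strategy solves \eqref{P1}.
\item For every $\Lambda\ge0$, some barrier strategy solves \eqref{P2} from all $x$.
\item $\log W'$ is convex on $[b_0,\infty)$.
\end{enumerate}
\end{thm}

The sufficiency of (e) follows the approach of \cite{HJM}, where log-convexity of $W'$ comes from complete monotonicity, and uses Loeffen's comparison of two barriers \cite{L08,L09}. The new part is its necessity.

\begin{proof}
Let $Z_\Lambda$ be the set of maximizers of $\zeta_\Lambda$ on $[0,\infty)$. A band strategy started at $0$ is a barrier strategy. By Proposition \ref{lagr} and \eqref{ub}, $Z_\Lambda$ is therefore the set of barriers that solve \eqref{P2} from $0$. It is contained in $B_\Lambda(0)$, and its least and greatest elements are $\beta^\mp_\Lambda(0)$. If $\Lambda<\Lambda'$, then $\zeta_{\Lambda'}/\zeta_\Lambda$ is strictly increasing, so $\max Z_\Lambda\le\min Z_{\Lambda'}$. Also $\max Z_0=b_0$, and $\min Z_\Lambda\to\infty$ by Lemma \ref{large}. We add a sixth statement:
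\begin{enumerate}
\item[(f)] $Z_\Lambda$ is an interval for every $\Lambda>0$.
\end{enumerate}
Note that (e) is equivalent to convexity of $\Omega=W'\circ W^{-1}$ on $[W(b_0),\infty)$. Indeed, either property makes $W'$ locally Lipschitz on $(b_0,\infty)$, and then $(\log W')'=\Omega'(W)$ almost everywhere.

\emph{(f) implies (e).} Let $b\ge b_0$, and let $\Lambda$ be the supremum of the $\Lambda'$ with $\min Z_{\Lambda'}\le b$. Passing to the limit from both sides gives $\min Z_\Lambda\le b\le\max Z_\Lambda$. If $\Lambda=0$, then $b=b_0$. Otherwise (f) applies. Thus
\begin{equation}\label{cover}
\text{every $b\ge b_0$ belongs to some $Z_\Lambda$.}
\end{equation}
For $b\in Z_\Lambda$, the line $w\mapsto(1+\Lambda w)/\zeta_\Lambda(b)$ supports $\Omega$ from below at $W(b)$. Hence $\Omega$ is convex on $[W(b_0),\infty)$.

\emph{(e) implies (a) and (b).} By convexity of $\Omega$, the superlevel sets of $\zeta_\Lambda$ in $[b_0,\infty)$ are intervals. This gives (f), and hence \eqref{cover}. It also shows that $\zeta_\Lambda$ is nonincreasing on $[b,\infty)$ whenever $b\in Z_\Lambda$ and $b\ge b_0$. We claim that such a barrier solves \eqref{P2} from every $x$.

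Put $h^b=(c+\Lambda)/\rho-k+\cG u^b$. By \eqref{first}, $u^b(x)=\E h^b((x+\xi)\wedge b)$. Thus $(u^b)'=\kappa(u^b-h^b)$ on $[0,b]$, and $u^b(b)=h^b(b)$. For $z>b$, \eqref{ub} shows that $\Delta=u^b-u^z$ is nonnegative and nondecreasing on $[0,z]$. Therefore
\[
h^b(z)=h^z(z)+\cG\Delta(z)\le u^z(z)+\Delta(z)=u^b(z).
\]
It follows that $0\le(u^b)'\le\kappa(u^b-h^b)$ everywhere. Integration gives $\cT u^b\le u^b$. Since $\cT$ is monotone, $u_\Lambda\le u^b$, which proves the claim.

If $K\le L^{b_0}(x)$, take the barrier $b_0$ and $\Lambda=0$. If $L^{b_0}(x)<K<\hat L(x)$, take $b>b_0$ with $L^b(x)=K$, and $\Lambda$ from \eqref{cover}. In both cases the barrier satisfies the constraint and earns $v_\Lambda(x)-\Lambda K\geq\bar V$. If $K=\hat L(x)$, the null strategy earns $0=\bar V$.

\emph{(b) implies (c)} because barrier strategies are band strategies.

\emph{(c) implies (f).} Let $\Lambda>0$, and let $b$ lie between two points of $Z_\Lambda$. The function
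\[
\Gamma=\frac{\max\zeta_\Lambda}{c}\cdot\frac W{1+\Lambda W}
\]
is strictly increasing, and $\Gamma(b')=L^{b'}(0)$ for $b'\in Z_\Lambda$. So $K=\Gamma(b)$ lies in $[\ell^-_\Lambda(0),\ell^+_\Lambda(0)]$. Since $0$ is never a corner, Theorem \ref{gap} gives $V(0,K)=v_\Lambda(0)-\Lambda K$. By (c), some barrier $b'$ solves \eqref{P1} at $(0,K)$. It must solve \eqref{P2} from $0$ and have lifetime $K$. Hence $b'\in Z_\Lambda$ and $\Gamma(b')=\Gamma(b)$, so $b\in Z_\Lambda$.

\emph{(d) implies (f).} Let $\Lambda>0$, $p=\min Z_\Lambda$ and $q=\max Z_\Lambda$. For $\Lambda'<\Lambda$ the optimal barrier is at most $p$, so $u_{\Lambda'}$ is constant on $[p,\infty)$. By continuity, so is $u_\Lambda$. On $[0,q]$ the strategy $S^+_\Lambda$ is the barrier $q$, so $u_\Lambda=u^q$ there. By \eqref{ub}, $\zeta_\Lambda$ is constant on $[p,q]$.

\emph{(a) implies (d).} Fix $\Lambda_0\ge0$. Symbols without a subscript refer to $\Lambda_0$. The set $P=\{x:\beta^+(x)<x\}$ is open and contains all large $x$. On $P$ the function $u$ is locally constant and $h<u$.

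By (a) and Theorem \ref{gap}, $v_\Lambda$ has no corners when $\Lambda$ is regular. By Proposition \ref{life}(iii) and Lemma \ref{corner}, only countably many points are corners of some $v_\Lambda$. Let $x\in P$ be any other point. The sets of $\Lambda\ge\Lambda_0$ for which $B_\Lambda(x)$ meets $[0,x]$, respectively $[x,\infty]$, are closed and cover $[\Lambda_0,\infty)$. The first contains $\Lambda_0$, and the second contains all large $\Lambda$ by Lemma \ref{large}. So they share a point $\Lambda$. Since $x$ is not a corner, $x\in B_\Lambda(x)$.

For $b\ge x$, the difference $I_\Lambda(x,b)-h_\Lambda(x)$ is nondecreasing in $\Lambda$, by Proposition \ref{life}(i). It is nonpositive at the $\Lambda$ just found, hence also at $\Lambda_0$. By continuity,
\begin{equation}\label{nosave}
\max_{b\ge x}I(x,b)=h(x)\quad\text{for every $x$ in the closure of $P$.}
\end{equation}

Suppose that $P$ has a bounded component $(p,q)$. Since $q\notin P$, \eqref{nosave} gives $h(q)=u(q)$, so $h<h(q)$ on $(p,q)$. Let $x$ minimize $h$ on $[(p+q)/2,q]$. Then $x<q$ and $I(x,q)>h(x)$, contrary to \eqref{nosave}. Hence $P=(b,\infty)$ for some $b\geq0$.

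By Proposition \ref{lagr}(ii), no value of $\beta^+$ lies in $P$. So $\beta^+(b)=b$, and $b\in B(x)$ for all $x\ge b$. At each $x<b$ the right derivative of $u$ is $\kappa(u-h)(x)$. This follows from \eqref{flow} if $\beta^+(x)>x$, and from \eqref{slope} if $\beta^+(x)=x$. Together with $u(b)=h(b)$ it gives $u=I(\cdot,b)$ on $[0,b]$. Thus the constant $b$ is a selection of $B$, and the barrier $b$ is optimal from every $x$.
\end{proof}

\section{Examples}

If $1-G$ is log-convex, then so is $W'$ \cite{LR}, and all the statements of Theorem \ref{criterion} hold. This recovers the theorem of \cite{HJ}. For other familiar distributions the answer depends on the parameters.

\begin{prop}
For claims with density $\alpha^2ze^{-\alpha z}$, the statements of Theorem \ref{criterion} hold if and only if $b_0>0$.
\end{prop}
\begin{proof}
The Laplace transform of $W$ is $1/\psi$, where $\psi(r)=cr-\rho+\lambda\alpha^2/(\alpha+r)^2$. The roots of $\psi$ satisfy $r_1>0>r_2>-\alpha>r_3$. Hence $W'(z)=\sum_iA_ie^{r_iz}$, where $A_i=r_i/\psi'(r_i)$, $A_1,A_2>0$ and $A_3<0$. Put
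\[
Q(z)=\big(W'W'''-(W'')^2\big)(z)=\sum_{i<j}A_iA_j(r_i-r_j)^2e^{(r_i+r_j)z}.
\]
Then $e^{-(r_1+r_2)z}Q(z)$ is strictly increasing, so (e) holds if and only if $Q(b_0)\ge0$. If $b_0>0$, this follows from $W''(b_0)=0$ and $W'''(b_0)\ge0$. On the other hand, differentiating \eqref{W} gives $Q(0)=-\lambda\alpha^2\rho/c^4<0$.
\end{proof}

The example of \cite{AM}, with $\alpha=1$, $\lambda=10$, $c=21.4$ and $\delta=0.1$, has $b_0=0$. So in that model there are constraints for which no band strategy is optimal.

\begin{prop}
Fix $c$ and $\lambda$. If $G$ is not concave on $[0,\infty)$, then the statements of Theorem \ref{criterion} fail for all sufficiently large $\delta$.
\end{prop}
\begin{proof}
There is an interval $[p,r]$ on which the least concave majorant of $G$ is affine with slope $\sigma>0$, agrees with $G$ at the endpoints, and exceeds $G$ inside. Fix $q\in(p,r)$. For $s$ slightly larger than $1/\sigma$, the function $f=sG-\id$ satisfies $f(q)<f(p)$ and $\max_{[0,q]}f<f(r)$.

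Take $\Lambda=s\rho^2/\lambda$. The bounds $\Lambda/\rho\le v_\Lambda(z)\le z+(c+\Lambda)/\delta$ give $h_\Lambda(z)-\Lambda/\rho=f(z)+O((1+z)/\delta)$. Hence $I_\Lambda(x,b)-\Lambda/\rho\to f(x\wedge b)$ as $\delta\to\infty$, uniformly in $b$. For large $\delta$ we therefore have $u_\Lambda(q)<u_\Lambda(r)$, which rules out barriers $b\le q$. We also have $I_\Lambda(q,b)<h_\Lambda(p)$ for all $b>q$, which rules out the others. So (d) fails.
\end{proof}

This covers lognormal claims, and Gamma and Weibull claims with shape parameter greater than one. The last example shows that band strategies can lose almost the whole value.

\begin{prop}\label{uniform}
Let the claims be uniform on $[1,2]$ and let $x=1$. Fix $c,\lambda,s>0$, and put $p=1-(1+s)e^{-s}$ and $K=1/\rho+p\lambda/(\kappa\rho^2)$. As $\delta\to\infty$,
\[
\sup\{J(D):D\text{ a band strategy},\ L(D)\ge K\}\to0,\qquad V(1,K)\to e^{-s},
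\]
and $\liminf\bar V(1,K)\ge(1+s)e^{-s}$.
\end{prop}
\begin{proof}
By \eqref{first}, a strategy whose plan has law $m$ satisfies
\[
J=1-m(\id)+O(1/\delta),\qquad \frac\lambda{\rho^2}m(G)\le L-\frac1\rho\le\frac\lambda{\rho\delta}m(G),
\]
uniformly over strategies. Consider the plan that saves until time $s/\rho$ and then pays everything. For $\kappa\geq s$ it has $\kappa m(G)=p$. So it satisfies the constraint, and it earns at least $e^{-s}$.

Conversely, the constraint forces $\kappa m(G)\ge p\delta/\rho$. For a mixture from $\cE^\vee_a$ we have $\kappa m(G)\le e^{-\kappa(1-a)}$. Then $1-a=O(1/\delta)$, and $J=O(1/\delta)$. This includes every band strategy that satisfies the constraint, since it must have $\beta(1)>1$.

For a mixture from $\cE^\wedge_M$, put $f=m([0,1))$. Then $m((z,\infty))\le(e^{-\kappa(z-1)}-f)^+$ for $z>1$, and integration gives $\kappa m(G)\le1-f+f\log f$. The right side decreases strictly in $f$ and equals $p$ at $f=e^{-s}$. Hence $J\le f+O(1/\delta)\le e^{-s}+o(1)$. The optimal plan constructed in Theorem \ref{main} is a mixture from one class, so $V\to e^{-s}$.

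Finally, $\hat L(1)-1/\rho\ge\lambda(1-e^{-\kappa})/(\kappa\rho^2)$. Average the Lagrangians of the null strategy and of the barrier at $0$, with weight $p'=p/(1-e^{-\kappa})$ on the first. This gives $\bar V\ge1-p'$.
\end{proof}

\begin{remark}
Proposition \ref{uniform} shows that peak routes cannot be omitted from \eqref{formula}. Neither can valley routes. Keep the same claims, fix $x,p\in(0,1)$, and let $K=1/\rho+p(\hat L(x)-1/\rho)$. For $z\leq1$ we have $\hat L(z)-1/\rho=e^{-\kappa(1-z)}(\hat L(1)-1/\rho)$. So for large $\delta$ the constraint allows us to pay $\kappa^{-1}\log(1/p)$ at once and nothing afterwards. A simple plan on a peak route must instead reach level $1$ after pausing for at most $\rho^{-1}\log(1/p)$. It earns at most $(1-p)/\kappa+e^{-\kappa(1-x)}(1+c/\delta)$, which is smaller for large $\delta$.
\end{remark}

\section{Conclusions and future work}

For every continuous claim distribution, the dividend problem with a time of ruin constraint can be solved from the family of Lagrangian value functions, once a turning level is added to the multiplier. The method of \cite{HJ} works for all initial capitals and constraints exactly when $W'$ is log-convex beyond its last global minimum. In every other model some constraints produce a duality gap, and some require a strategy outside the class of bands.

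Proposition \ref{key} relies on the multiplier being a real number. With several constraints one would need a higher-dimensional version of its connectedness argument, and we do not know how many changes of direction are then required. Fixed transaction costs, treated in \cite{HJM} for completely monotone densities, also need a different argument, since they exclude the pauses used in Lemma \ref{mix}.

\appendix
\section{Auxiliary lemmas}

The first lemma is a version of Danskin's theorem \cite{Danskin}.

\begin{lemma}\label{danskin}
Let $Q$ be a compact metric space. Let $H:[0,\infty)\times Q\to\mathbb R$ be continuous, and convex and uniformly Lipschitz in its first variable. Put $F(\Lambda)=\max_qH(\Lambda,q)$. Then $\partial^+F(\Lambda)$ is the maximum of $\partial^+H(\Lambda,q)$ over the maximizers $q$ of $H(\Lambda,\cdot)$. For $\Lambda>0$, $\partial^-F(\Lambda)$ is the minimum of $\partial^-H(\Lambda,q)$ over the same set.
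\end{lemma}
\begin{proof}
Clearly $\partial^+F(\Lambda)\ge\partial^+H(\Lambda,q)$ for each maximizer $q$. Take $\Lambda_n\downarrow\Lambda$ and maximizers $q_n$ at $\Lambda_n$ that converge to some $q$. Then $q$ is a maximizer at $\Lambda$. For $\Lambda'>\Lambda_n$, convexity gives
\[
\frac{H(\Lambda',q_n)-H(\Lambda,q_n)}{\Lambda'-\Lambda}\ge\frac{H(\Lambda_n,q_n)-H(\Lambda,q_n)}{\Lambda_n-\Lambda}\ge\frac{F(\Lambda_n)-F(\Lambda)}{\Lambda_n-\Lambda}\ge\partial^+F(\Lambda).
\]
Let $n\to\infty$ and then $\Lambda'\downarrow\Lambda$. The left derivative is treated in the same way.
\end{proof}

\begin{lemma}\label{large}
We have $0\le v_\Lambda-\Lambda\hat L\le\id+c/\delta$. As $\Lambda\to\infty$, $\beta^-_\Lambda(0)\to\infty$ and $v_\Lambda-\Lambda\hat L\to0$ locally uniformly.
\end{lemma}
\begin{proof}
The bounds hold because the null strategy has the longest lifetime. Put $\hat g=1/\rho+\cG\hat L$. By \eqref{first}, $\hat L(x)=\E\hat g(x+\xi)$, so $\hat L$ and $\hat g$ are continuous. The function $\hat L$ is nondecreasing and tends to $1/\delta$. It stays below $1/\delta$, since ruin has positive probability from every level. The same three properties then hold for $\hat g$. Hence $\E\hat g(\xi\wedge n)<\hat L(0)$ for every $n$. If $\beta^-_\Lambda(0)\le n$, then
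\[
\Lambda\hat L(0)\le v_\Lambda(0)\le c/\delta+\Lambda\,\E\hat g(\xi\wedge n),
\]
which bounds $\Lambda$. So $b=\beta^-_\Lambda(0)\to\infty$. Since $\beta^-_\Lambda\ge b$ everywhere, the dividends of $S^-_\Lambda$ up to time $t$ are at most $(x+ct-b)^+$. For $x\le b$ this gives
\[
v_\Lambda(x)-\Lambda\hat L(x)\le J(S^-_\Lambda)\le\frac c\delta\, e^{-\delta(b-x)/c}.\qedhere
\]
\end{proof}

\end{document}
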